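# Sharp Cramér Type Moderate Deviation Theorems for General Self-normalized Sums without Exponential Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent pairs $(X_i,Y_i)$, Gao, Shao and Shi (2022) approximated the tail of $\sum X_i/(\sum Y_i^2)^{1/2}$ up to a factor $e^{O(R_x)}$, assuming an exponential moment that links $X_i$ with $Y_i$. We remove both the factor and the exponential moment. The tail is determined with vanishing relative error, up to $x=o(\sqrt n)$ for i.i.d. pairs, under a condition on a bounded function of the large observations. A converse theorem shows that this function cannot be lowered by a constant factor. A mixture version of the formula holds with no condition linking $X_i$ and $Y_i$ at all. Applications are given to sub-Gaussian ratios, semi-exponential tails and arbitrary pairs with three moments.

*MSC:* Primary 60F10; secondary 62E20. *Keywords:* moderate deviation, self-normalized sums, saddlepoint approximation, large jumps.

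## 1. Introduction

Consider independent centered random variables $X_1,\dots,X_n$ with $\sum EX_i^2=1$, and put $S_n=\sum X_i$. Write $\bar\Phi=1-\Phi$ for the standard normal tail. Cramér (1938) estimated $P(S_n\ge x)/\bar\Phi(x)$ under exponential moments. After self-normalization three moments suffice: Jing, Shao and Wang (2003) proved that
$$
\frac{P\big(S_n\ge x(\sum X_i^2)^{1/2}\big)}{\bar\Phi(x)}=1+O\Big((1+x)^3\sum E|X_i|^3\Big)
$$
for $0\le x\le(\sum E|X_i|^3)^{-1/3}$. Wang (2011) added a skewness correction; see also Sang and Ge (2017). Shao and Zhou (2016) treated nonlinear statistics, and Liu, Shao, Shi and Xu (2026) treated maxima of partial sums.

Gao, Shao and Shi (2022) allowed the normalizer to be built from a second sequence. Let the pairs $(X_i,Y_i)$ be independent, with $\sum EY_i^2=1$, and set $V_n^2=\sum Y_i^2$. For a constant $c_0\ge0$ and $f(u)=\min(|u|^3,u^4)$, define
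$$
L_{3,n}=\sum E(|X_i|^3+|Y_i|^3),\qquad \delta_x=\sum E\big[f((1+x)X_i)+f((1+x)Y_i)\big],
$$
$$
r_{x,i}=E\Big[\exp\min\Big\{\frac{X_i^2}{Y_i^2+c_0EY_i^2},\,2xX_i\Big\};\ (1+x)|X_i|>1\Big],\qquad R_x=\delta_x+\sum r_{x,i}.
$$
Their Theorem 2.1 states that
$$
P(S_n\ge xV_n+c)=\bar\Phi(x+c)\,\Psi_x^*\,e^{O(R_x)}\big(1+O((1+x)L_{3,n})\big),\tag{1.1}
$$
where
$$
\log\Psi_x^*=\tfrac16(x+c)^3\sum EX_i^3-\tfrac12x(x+c)^2\sum EX_iY_i^2 .
$$
It requires that $|c|\le x/5$, that $(1+x)L_{3,n}$, $x^{-2}R_x$ and $\max r_{x,i}$ be small, and that $x\max(E|X_i|^3+E|Y_i|^3)^{1/3}\le\min\{1/4,1/(2\sqrt{c_0})\}$.

Two limitations remain. First, for i.i.d. pairs $R_x$ is at least of order $x^4/n$, so (1.1) identifies the tail only for $x=o(n^{1/4})$. Second, $r_{x,i}$ is an exponential moment, and for many laws it is infinite at every $x>0$.

This paper removes both limitations. Theorem 2.1 replaces $\Psi_x^*e^{O(R_x)}$ by an exact factor, and replaces the exponent in $r_{x,i}$ by a bounded function. It also allows $c$ to be as small as $1-x$, and it needs only second moments. Theorem 2.2 treats arbitrary joint tails. Theorem 2.3 is a converse to Theorem 2.1.

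Several ingredients come from earlier work. The max–min exponent goes back to Shao (1997). For i.i.d. variables with $Y_i=X_i$, it underlies the saddlepoint approximations of Jing, Shao and Zhou (2004) and Zhou and Jing (2006), which assume smoothness, and the exact asymptotics of Borovkov (2025) at $x\asymp\sqrt n$. We combine the conjugate method with a randomized concentration inequality, as Shao and Zhou (2016) and Gao, Shao and Shi (2022) do. Separating the large summands is classical for ordinary sums (Nagaev, 1969), and so are tail criteria for their moderate deviation principle (Ledoux, 1992).

The new difficulty for general pairs is that the square root is concave, so several large observations together can raise the tail more than they do separately. We control this by a subadditive envelope of the gain from one observation (Lemma 4.1).

Section 2 states the theorems, Section 3 applies them, and Section 4 proves them. Technical steps are in Appendices A and B.

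## 2. Main Results

Throughout, the pairs $(X_i,Y_i)$, $1\le i\le n$, are independent, and
$$
EX_i=0,\qquad \sum EX_i^2=\sum EY_i^2=1 .
$$
For $x>0$ and $z=x+c\ge1$, put
$$
\xi_i=zX_i,\quad \zeta_i=\tfrac12xzY_i^2,\quad m_i=|\xi_i|+\zeta_i,\quad
\ell=z^{-2}\sum E\big[(\xi_i^2+\zeta_i)\min(1,m_i)\big].
$$
The quantity $\ell$ is a truncated Lyapunov ratio. Indeed,
$$
\ell\le z^{-2}\sum E(|\xi_i|+\zeta_i^{1/2})^p\qquad(2\le p\le3),\tag{2.1}
$$
so $\ell=O(xL_{3,n})$ when $z\asymp x$.

One observation with $(X_i,Y_i^2)=(a,v)$ moves the threshold for the others from $z$ to about $x\sqrt{1+v}+c-a$. This motivates the following definitions, for $a,v\ge0$ and with $k$ real:
$$
G(a,v)=\tfrac12\big\{z^2-(x\sqrt{1+v}+c-a)_+^2\big\},\qquad H(a,v)=\sup_{k\ge1}\frac{G(ka,kv)_+}{k}.
$$
For $c=0$ and $a>0$, Lemma 4.1 gives
$$
H(a,v)=\begin{cases}a^2/(2v),& a\sqrt{1+v}\le xv,\\ G(a,v),&\text{otherwise.}\end{cases}\tag{2.2}
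$$
For $\theta>0$ let
$$
\rho_\theta=\sum E\big[e^{\theta H(\theta X_i,Y_i^2)};\ zX_i>1\big],\qquad \varepsilon=\ell+z^{-2}\rho_\theta .
$$
Since $H\le z^2/2$, these quantities are always finite. Finally, for $1<\theta\le2$ and $\eta=(\theta-1)/10$, define
$$
F(s,q)=\sum\log E\big[e^{s(\xi_i-q\zeta_i)};\ X_i\le\eta z\big]-sz\Big(c+\frac{x}{2q}\Big),
$$
$$
\Psi=\exp\Big\{\frac{z^2}2+\max_{|q-1|\le\eta}\ \min_{|s-1|\le\eta}F(s,q)\Big\}.\tag{2.3}
$$

**Theorem 2.1.** *Let $1<\theta\le2$ and $K\ge1$. There are constants $c_1,A>0$, depending only on $\theta$ and $K$, such that if*
$$
1\le z\le Kx,\qquad xz\max_iEY_i^2\le K,\qquad \varepsilon\le c_1,\tag{2.4}
$$
*then $|\log\Psi|\le A\varepsilon z^2$ and*
$$
P(S_n\ge xV_n+c)=\bar\Phi(x+c)\,\Psi\,(1+O_1\varepsilon),\qquad |O_1|\le A.\tag{2.5}
$$

The range $z<1$ is covered by a Berry–Esseen bound (Proposition 4.1). The next corollary connects (2.5) with (1.1).

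**Corollary 2.1.** *(i) If (2.4) holds, $x\le Kz$ and $(1+x)L_{3,n}\le1$, then*
$$
\log\Psi=\log\Psi_x^*+O(\delta_x+\rho_\theta).
$$
*(ii) If $z\ge1$, $|c|\le x/5$ and $c_0x^2\max EY_i^2\le1/4$, then $\rho_{1.1}\le AR_x$ with an absolute constant $A$.*

Thus, under the hypotheses of (1.1) and for $z\ge1$,
$$
P(S_n\ge xV_n+c)=\bar\Phi(x+c)\,\Psi\,\big\{1+O\big((1+x)L_{3,n}+x^{-2}R_x\big)\big\},\qquad \Psi=\Psi_x^*e^{O(R_x)}.
$$
Together with Proposition 4.1, this implies (1.1). The relative error now consists of the two quantities that (1.1) assumes to be small.

**Remark 2.1.** If $X_i\le C|Y_i|$, then $\varepsilon=O(\ell)$ by (4.2) and Lemma 4.1(iii). The order $\ell$ cannot be improved in general. For $X_i=Y_i=\pm n^{-1/2}$ and $c=0$ we have $\ell\asymp x/\sqrt n$, and $\Psi$ is continuous in $x$ for large $n$, while the tail has relative jumps of order $x/\sqrt n$.

When $\rho_\theta$ is large, the formula survives after conditioning on the large observations. Let $N=\#\{i:m_i>1\}$, and let $\mathcal F$ be the $\sigma$-field generated by the vectors $(X_i,Y_i)1(m_i>1)$. Put
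$$
\mu=E(S_n|\mathcal F),\qquad\sigma^2=\operatorname{Var}(S_n|\mathcal F),\qquad\nu^2=E(V_n^2|\mathcal F),
$$
$$
X_i'=\frac{X_i-E(X_i|\mathcal F)}\sigma,\quad Y_i'=\frac{Y_i}\nu,\quad x'=\frac{x\nu}\sigma,\quad c'=\frac{c-\mu}\sigma,\quad z'=x'+c'.
$$
If $z'\ge1$, let $\Psi'$ be (2.3) with $\theta=2$, computed at $(x',c')$ from the conditional laws of the $(X_i',Y_i')$. Otherwise let $\Psi'=1$.

**Theorem 2.2.** *For $K\ge1$ there are constants $c_1,A>0$, depending only on $K$, such that if $1\le z\le Kx$, $\max_iE(z^2X_i^2+xzY_i^2)\le1/4$ and $\ell\le c_1$, then*
$$
P(S_n\ge xV_n+c)=E\big[\bar\Phi(z')\Psi';\ N\le z^2/K,\ z'\le2z\big]\,(1+O_1\ell),\qquad|O_1|\le A .
$$

For the converse, take $c=0$ and write $\ell(x)$ and $\rho_\theta(x)$ to show the threshold.

**Theorem 2.3.** *Suppose that for each $n$ the pairs are identically distributed; their law may depend on $n$. Let $x_n\to\infty$ and $\ell(x_n)\to0$. Call a sequence $t_n$ admissible if $t_n\to\infty$ and $t_n\le x_n$. The following are equivalent.*

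*(a) $\log P(S_n\ge t_nV_n)\sim-t_n^2/2$ for every admissible $t_n$.*

*(b) $\rho_\theta(t_n)=o(t_n^2)$ for every admissible $t_n$ and every $0<\theta<1$.*

So the condition $\rho_\theta=o(x^2)$ for one $\theta>1$ gives exact asymptotics, while the same condition for all $\theta<1$ is needed even for logarithmic asymptotics. We do not determine when (2.5) holds in the borderline case between these two conditions. Theorem 2.2 still applies there.

## 3. Applications to I.I.D. Random Vectors

Fix a vector $(X,Y)$ with $EX=0$ and $EX^2=EY^2=1$. Let the $(X_i,Y_i)$ be independent copies of $(X,Y)/\sqrt n$, and let $c=0$. In this section the constants, and the choice of $\theta$ in $\Psi$, may depend on the law of $(X,Y)$ and on the stated parameters.

### 3.1. Moderate deviation under a sub-Gaussian ratio

**Corollary 3.1.** *Suppose that for some $p\in[2,3]$, $\kappa>1/2$, $c_0\ge0$ and $h_0>0$,*
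$$
E|X|^p+E|Y|^p+E\Big[X^p\exp\min\Big\{\frac{\kappa X^2}{Y^2+c_0},h_0X\Big\};\ X>0\Big]<\infty .
$$
*Then there is $a_0>0$ such that, uniformly for $1\le x\le a_0\sqrt n$,*
$$
P(S_n\ge xV_n)=\bar\Phi(x)\,\Psi\,\{1+O((x/\sqrt n)^{p-2})\}.
$$
*For $p=2$ the error tends to zero as $x/\sqrt n\to0$.*

**Remark 3.1.** The constant $1/2$ is optimal. Let $X=WY$, where $W$ and $Y\ge0$ are independent and have third moments. Suppose that $\log P(W>u)\sim-\kappa_0u^2$ and that $P(Y>u)$ decays polynomially.

- If $\kappa_0>1/2$, Corollary 3.1 applies with $p=3$.
- If $\kappa_0<1$, integration over $\{Y>W^2,\ W>0\}$ gives $r_{x,i}=\infty$ for every $x>0$, so (1.1) is unavailable.
- If $\kappa_0<1/2$, statement (a) of Theorem 2.3 fails for $x_n=n^{1/3}$.

For the last claim, note that $H(X/\sqrt n,Y^2/n)\ge(1-M^{-2})x^2/2$ on $\{W>x,\ Y>M\sqrt n\}$. Take $M$ large and $\theta$ close to 1. Lemma 4.1(iv) then shows that (b) fails.

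### 3.2. Moderate deviation under semi-exponential tails

**Corollary 3.2.** *Suppose $E|X|^3+E|Y|^3<\infty$ and $\log P(X>u)\sim-u^\beta$ with $0<\beta<1$. Put*
$$
x_n^*=(2-\beta)(2-2\beta)^{-(1-\beta)/(2-\beta)}\,n^{\beta/(4-2\beta)} .
$$
*For $a<1$ and large $n$, whatever the dependence between $X$ and $Y$,*
$$
P(S_n\ge xV_n)=\bar\Phi(x)\,\Psi\,\{1+O(x/\sqrt n)\},\qquad1\le x\le ax_n^*.
$$
*If $a>1$ and $Y$ is independent of $X$, then (a) of Theorem 2.3 fails for $x_n=ax_n^*$.*

For $Y=1$, this is the boundary found by Nagaev (1969).

### 3.3. Moderate deviation under third moments only

**Corollary 3.3.** *Suppose only that $E|X|^3+E|Y|^3<\infty$. Let $\bar S=\sum X_i1(m_i>1)$ and $\bar V^2=\sum Y_i^21(m_i>1)$. For large $n$ and $1\le x\le n^{1/6}$,*
$$
P(S_n\ge xV_n)=E\,\bar\Phi\big(x\sqrt{1+\bar V^2}-\bar S\big)\,\{1+O(x^3/\sqrt n)\}.
$$

## 4. Proofs

Below, $C$ and the constants in $O(\cdot)$ depend only on $\theta$, $K$ and any explicitly fixed parameter. The constant $c_1$ is chosen small in terms of them. Set
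$$
b=\frac{xz}2,\quad\Xi=\sum\xi_i,\quad Z=\sum\zeta_i,\quad
g(u)=2\sqrt{b(b+u)}-2b,\quad\varphi(u)=\frac{z^4-(z^2-u)_+^2}{2z^2}.
$$
Then $EZ=b\ge z^2/(2K)$. The functions $g$ and $\varphi$ are concave and nondecreasing, vanish at 0 and have slope 1 there. Moreover,
$$
\mathcal A:=\{S_n\ge xV_n+c\}=\{\Xi\ge z^2+g(Z-b)\},\qquad G(a,v)=\varphi(za-g(bv)).\tag{4.1}
$$
Let $\ell_i$ and $\rho_i$ be the $i$th summands of $z^2\ell$ and $\rho_\theta$, and let $e_i=\ell_i+\rho_i$. Thus $\sum e_i=\varepsilon z^2$.

We have $m_i^2\le2(\xi_i^2+\zeta_i)$ when $m_i\le1$, and $m_i\le\frac43(\xi_i^2+\zeta_i)$ when $m_i>1$. Hence, for fixed $\tau\in(0,1]$,
$$
E[m_i^3+\zeta_im_i;\ m_i\le1]+E[1+m_i+\xi_i^2;\ m_i>\tau]\le C\ell_i.\tag{4.2}
$$
By the Cauchy–Schwarz inequality it follows that
$$
E\xi_i^2+E\zeta_i\le C(\ell_i^{1/2}+\ell_i).\tag{4.3}
$$

Two lemmas, proved in Appendix B, are used repeatedly.

**Lemma 4.1.** *The function $H$ is nondecreasing in $a$, and:*

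*(i) $G(\sum a_j,\sum v_j)\le\sum H(a_j,v_j)$.*

*(ii) $H(a,v)\le\varphi(za)\le za$.*

*(iii) For every $v_0\ge0$,*
$$
H(a,v)\le\max\Big(1,\frac{z^2}{x^2}\Big)\frac{a^2}{2(v+v_0)}+bv_0 .
$$
*(iv) Let $c=0$ and $a>0$, and write $G_x,H_x$ to show the threshold. Then (2.2) holds, $H_x=\max_{0<t\le x}G_t$, and $H_x(\theta a,v)\ge\theta^2H_x(a,v)$ for $0<\theta<1$.*

For the second lemma, define
$$
\bar\Xi=\sum\xi_i1(\xi_i>1),\quad\hat\Xi=\Xi-\bar\Xi,\quad\bar Z=\sum\zeta_i1(m_i>1),\quad\hat Z=Z-\bar Z,
$$
$$
h_i=\theta H(\theta X_i,Y_i^2)1(\xi_i>1),\qquad\mathcal H=\sum h_i,
$$
$$
y=\max\{\bar\Xi-g(\bar Z),-z^2\},\qquad I=\mathcal H+\max_{0\le s\le2}(s\hat\Xi-s^2z^2/2).
$$

**Lemma 4.2.** *Let $1\le z\le Kx$ and $\theta>0$, and fix $0<\delta\le1/(4K)$. If $\ell$ is small enough, then*
$$
P(|\hat Z-b|>\delta z^2)+P(N>\delta z^2)\le C\ell e^{-z^2}.\tag{4.4}
$$
*For every real $u$,*
$$
P(I\ge u)\le Ce^{-u+(\delta+C\varepsilon)z^2},\qquad P(I\ge u,N\ge1)\le C\varepsilon z^2e^{-u+(\delta+C\varepsilon)z^2}.\tag{4.5}
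$$
*On $\mathcal A\cap\{|\hat Z-b|\le\delta z^2\}$,*
$$
I\ge(\tfrac12-4\delta)z^2+\mathcal H-\varphi(y).\tag{4.6}
$$

### 4.1. Proof of Theorem 2.1

We first record the bound that covers $z<1$.

**Proposition 4.1.** *Let $\ell_0$ be $\ell$ with $(z,x)$ replaced by $(1,\max(x,1))$. There is an absolute constant $C$ such that $|P(\mathcal A)-\bar\Phi(x+c)|\le C\ell_0$ for all $x>0$ and $c\in\mathbb R$.*

Now assume (2.4). Let $(s_0,q_0)$ attain the max–min in (2.3), and put
$$
U=s_0(\Xi-q_0Z-z^2+2b-b/q_0),\qquad D=\{\max\xi_i\le\eta z^2\},\qquad\gamma=\frac\eta{20K}.
$$
By (4.1),
$$
\mathcal A=\{U\ge-\Delta\},\qquad\Delta=s_0q_0\big(\sqrt Z-\sqrt b/q_0\big)^2.\tag{4.7}
$$
We split $\mathcal A$ into a half-plane, a nearby curved part and a distant part.

**Proposition 4.2.** *We have $|\log\Psi|\le C\varepsilon z^2$ and $P(D,\ U\ge0)=\bar\Phi(z)\Psi(1+O(\varepsilon))$.*

**Proposition 4.3.** *We have $P(D,\ -\Delta\le U<0,\ |Z-b|\le\gamma z^2)\le C\varepsilon\bar\Phi(z)\Psi$.*

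**Proposition 4.4.** *We have $P\big(\mathcal A\cap(D^c\cup\{|Z-b|>\gamma z^2\})\big)\le C\varepsilon\bar\Phi(z)\Psi$.*

The propositions are proved in Appendix A. By (4.7), the event in Proposition 4.2 is contained in $\mathcal A$, and the three events together cover $\mathcal A$. This gives (2.5). ∎

### 4.2. Proof of Theorem 2.2

Write $E'$ for expectation given $\mathcal F$, and let $J=\{i:m_i>1\}$. Given $\mathcal F$, the pairs are independent. Those indexed by $J$ are constant, and the others are conditioned on $m_i\le1$. Since $P(m_i>1)\le1/3$, (4.2) gives for $i\notin J$
$$
|E'\xi_i|+|\operatorname{Var}'\xi_i-E\xi_i^2|+|E'\zeta_i-E\zeta_i|+E'[(\xi_i^2+\zeta_i)m_i]\le C\ell_i.\tag{4.8}
$$

Suppose $N\le z^2/K$. Then $\sum_JEX_i^2\le1/4$ and $\sum_JEY_i^2\le1/4$. Hence $1/2\le\sigma^2\le2$, $\nu^2\ge1/2$ and $x'\ge x/2$. Also
$$
\mathcal A=\Big\{\sum X_i'\ge x'\Big(\sum Y_i'^2\Big)^{1/2}+c'\Big\}.
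$$
For $i\in J$, replace the constant pair $(0,Y_i')$ by $M$ copies of $(0,Y_i'/\sqrt M)$. This changes neither $\mathcal A$ nor $\Psi'$. As $M\to\infty$, the contribution of these pairs to $\ell$, $\ell_0$ and the maximum in (2.4) tends to zero.

Let $1\le z'\le2z$, and put $r=z'/z$. For $i\notin J$, the primed variables satisfy
$$
|\xi_i'|\le2r|\xi_i-E'\xi_i|,\qquad\zeta_i'\le2r\zeta_i.
$$
By (4.8), $\ell'\le C\ell$. The $\xi_i'$ are bounded, so Lemma 4.1(ii) and (4.2) give $\rho_2'\le C\ell z'^2$. Theorem 2.1, with $8K$ in place of $K$, now yields
$$
P(\mathcal A|\mathcal F)=\bar\Phi(z')\Psi'(1+O(\ell)),\qquad|\log\Psi'|\le C\ell z^2.\tag{4.9}
$$
If $z'<1$, use $\max(x',1)\le2Kx'$. The same computation with $r=1/z$ gives $\ell_0'\le C\ell$, and (4.9) follows from Proposition 4.1. If $z'>2z$, lowering $c'$ until $z'=2z$ shows that $P(\mathcal A|\mathcal F)\le Ce^{-3z^2/2}$.

On $\{N=0\}$, (4.8) gives $z'=z(1+O(\ell))$. So $z'>2z$ forces $N\ge1$, an event of probability at most $C\ell z^2$. Together with (4.4), this shows that the part of $\mathcal A$ outside $\{N\le z^2/K,\ z'\le2z\}$ has probability at most $C\ell e^{-z^2}$.

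Finally, $P(N=0)\ge e^{-C\ell z^2}$, so $E[\bar\Phi(z')\Psi';N=0]\ge e^{-z^2}/C$. Integrating (4.9) proves the theorem. ∎

### 4.3. Proof of Theorem 2.3

*A lower bound.* Let $t=t_n$ be admissible, and define $\xi_i,\zeta_i,m_i$ at the threshold $t$. Since $\ell(\cdot)$ is nondecreasing, $\ell(t)\to0$. As $E\xi_1^2=t^2/n$ and $\ell_1=\ell(t)t^2/n$, (4.3) gives $t^2/n\to0$.

Let $k=o(t^2)$ be a nonnegative integer. For fixed real $s$ and $r$, Taylor's formula and (4.2) give
$$
(n-k)\log E[e^{s\xi_1+r\zeta_1};\ m_1\le1]=t^2\{s^2/2+r/2+o(1)\}.
$$
The limit is finite and smooth on $\mathbb R^2$, so the Gärtner–Ellis theorem applies (Dembo and Zeitouni, 1998, Theorem 2.3.6). Conditionally on $\max_{i\le n-k}m_i\le1$, the vector $(S_{n-k}/t,V_{n-k}^2)$ therefore satisfies a large deviation principle with speed $t^2$, and its rate at $(u,1)$ is $u^2/2$. Hence, for fixed $\delta\in(0,1)$,
$$
P\Big(\max_{i\le n-k}m_i\le1,\ S_{n-k}\ge ut,\ V_{n-k}^2\le1+\delta\Big)\ge e^{-(u^2/2+o(1))t^2}.\tag{4.10}
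$$
By monotonicity, this is uniform in $u\in[0,2]$.

*(b) implies (a).* The lower bound follows from (4.10) with $k=0$ and $u=1+\delta$. For the upper bound, Lemma 4.1(i) and (iv) give $\mathcal H\ge\theta^3\varphi(y)_+$. Since $\varphi\le t^2/2$, the right side of (4.6) is at least $(\theta^3/2-4\delta)t^2$. By (4.4) and (4.5),
$$
P(S_n\ge tV_n)\le C\exp\{-(\theta^3/2-5\delta-o(1))t^2\}.
$$
Let $\theta\uparrow1$ and $\delta\downarrow0$.

*(a) implies (b).* Suppose that $\rho_\theta(x)\ge\delta_0x^2$ along a subsequence, where $x$ is admissible, $\theta<1$ and $\delta_0>0$. We work along this subsequence. Fix $\theta_1\in(\theta,1)$ and $\alpha\in(0,1)$ such that $\theta_2:=(1+\alpha)^{-2}>\theta_1$.

Put $p_j=P(X_1>0,\ H_x(X_1,Y_1^2)\ge j)$. For every integer $M\geq1$,
$$
\rho_\theta(x)\le e^MnP(xX_1>1)+\sum_{j\ge M}e^{\theta(j+1)}np_j.
$$
The first term is $o(x^2)$ by (4.2). Hence there are integers $j=j_n\to\infty$ with $np_j\ge x^2e^{-\theta_1j}$.

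By Lemma 4.1(iv), $H_x\ge j$ means that $G_{t'}\ge j$ for some $t'\le x$. Then $t'\ge\sqrt{2j}$ and
$$
X_1-t'\big(\sqrt{1+Y_1^2}-1\big)\ge t'-\sqrt{t'^2-2j}.
$$
Both sides are nonincreasing in $t'$. Cover $(0,x]$ by the intervals $[t,t_+]$, where $t=x(1+\alpha)^{-l}$, $l\ge1$, and $t_+=(1+\alpha)t$. The squares of the left endpoints sum to at most $x^2/(2\alpha)$. So for one of these intervals $t_+\ge\sqrt{2j}$, and the event
$$
\mathcal C=\big\{X_1-t\big(\sqrt{1+Y_1^2}-1\big)\ge d\big\},\qquad d=t_+-\sqrt{t_+^2-2j},
$$
satisfies $nP(\mathcal C)\ge\alpha t^2e^{-\theta_1j}$. This $t$ is admissible. Also $G_{t_+}(d,0)=j$ and $j\le t_+d\le2j$, so $tX_1>1$ on $\mathcal C$.

Take $k=\max(1,\lfloor\alpha t/d\rfloor)$. Then $kd\ge\alpha t/2$, and
$$
k=o(t^2),\qquad kj\ge\alpha t^2/4,\qquad G_t(kd,0)\ge\theta_2kj.\tag{4.11}
$$
To check the last inequality, suppose first that $d\le\alpha t$. Then $G_t(kd,0)\ge(1-\alpha/2)tkd\ge\theta_2kj$. Otherwise $k=1$, and $G_t(d,0)=\theta_2G_{t_+}((1+\alpha)d,0)\ge\theta_2j$.

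Now require $k$ chosen pairs to satisfy the inequality defining $\mathcal C$. Require the other pairs to satisfy the event in (4.10), with $u=(1-kd/t)_++\delta$. Since $v\mapsto\sqrt{1+v}-1$ is subadditive, these requirements imply $S_n\ge tV_n$. Different choices of the $k$ pairs give disjoint events, and
$$
\binom nkP(\mathcal C)^k\ge\big(nP(\mathcal C)/k\big)^k\ge e^{-\theta_1kj}.
$$
Hence, by (4.10) and (4.11),
$$
t^{-2}\log P(S_n\ge tV_n)\ge-\tfrac12+\tfrac14\alpha(\theta_2-\theta_1)-2\delta-o(1).
$$
For small $\delta$ this contradicts (a). ∎

## Appendix A. Proofs of Propositions and Corollaries

Put $D_i=\{\xi_i\le\eta z^2\}$ and $M_i(s,t)=E[e^{s\xi_i-t\zeta_i};D_i]$. This function is smooth for $s,t>0$. Let $P_{s,t}$ be the product measure with density $\prod_ie^{s\xi_i-t\zeta_i}1_{D_i}/M_i(s,t)$.

**Lemma A.1.** *Under (2.4), uniformly for $|s-1|\le\eta$, $|t-1|\le3\eta$ and $|q|\le2$,*
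$$
\sum\log M_i=s^2z^2/2-tb+O(\varepsilon z^2),\qquad\sum E_{s,t}(m_i^3+\zeta_i^2)\le C\varepsilon z^2,
$$
$$
|E_{s,t}\Xi-sz^2|+|E_{s,t}Z-b|+|\operatorname{Var}_{s,t}(\Xi-qZ)-z^2|\le C\varepsilon z^2.
$$

**Lemma A.2.** *Let $(U_i,Q_i)$ be independent centered pairs with third moments. Let $\omega^2=\sum EU_i^2>0$ and $Q=Q_0+\sum Q_i$, where $Q_0$ is a constant. There is an absolute constant $C$ such that, for real $a$ and $B\ge1$,*
$$
P\Big(a-BQ^2\le\sum U_i\le a\Big)\le CB\Big(\frac{\sum E|U_i|^3}{\omega^3}+\frac{\sum E|U_i|Q_i^2}{\omega^2}+\frac{EQ^2}\omega\Big).
$$

### A.1. Proof of Proposition 4.1

We may assume that $\ell_0$ is small. In this proof let $\bar x=\max(x,1)$, $\xi_i=X_i$ and $\zeta_i=\bar xY_i^2/2$. Replace each pair with $m_i>1$ by $(0,0)$. By (4.2), this changes the probability by $O(\ell_0)$.

For the resulting sums $S$ and $V^2$, put $Q=\bar x(V^2-1)/2$ and $T=S-(x/\bar x)Q$. The event becomes
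$$
\{T\ge x+c-x(V-1)^2/2\},\qquad\text{where }0\le x(V-1)^2/2\le2Q^2.
$$
By (4.2), $ET$, $\operatorname{Var}T-1$ and $EQ^2$ are all $O(\ell_0)$. So are the sums of the third absolute moments of the summands of $T$ and of $Q$. The Berry–Esseen theorem gives $P(T\ge x+c)=\bar\Phi(x+c)+O(\ell_0)$. Lemma A.2 bounds the remaining probability by $C\ell_0$. ∎

### A.2. Proof of Proposition 4.2

By Lemma A.1, on the square in (2.3),
$$
F(s,q)=-\frac{z^2}2+\frac{z^2(s-1)^2}2-\frac{sb(q-1)^2}q+O(\varepsilon z^2).\tag{A.1}
$$
Since $\min_sF(s,1)\le F(s_0,q_0)\le F(1,q_0)$, we get $|\log\Psi|\le C\varepsilon z^2$ and $b(q_0-1)^2\le C\varepsilon z^2$. Then (A.1) gives $(s_0-1)^2\le C\varepsilon$. So $(s_0,q_0)$ is an interior point of the square.

Moreover $\partial_s^2F=\operatorname{Var}_{s,sq}(\Xi-qZ)>0$. By the implicit function theorem, the minimizing $s$ is a smooth function of $q$ near $q_0$. Hence both partial derivatives of $F$ vanish at $(s_0,q_0)$. With $\tilde P=P_{s_0,s_0q_0}$, these two equations read
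$$
\tilde EU=0,\qquad\tilde EZ=b/q_0^2.\tag{A.2}
$$
The second equation and Lemma A.1 give $b|q_0-1|\le C\varepsilon z^2$. Then (A.2) gives
$$
\tilde E\Xi=z^2+2b(1/q_0-1)=z^2+O(\varepsilon z^2),
$$
so $s_0=1+O(\varepsilon)$. Consequently the standard deviation of $U$ under $\tilde P$ is $\omega=z(1+O(\varepsilon))$.

For every event $\mathcal B$,
$$
P(D\cap\mathcal B)=\Psi e^{-z^2/2}\,\tilde E[e^{-U};\mathcal B].\tag{A.3}
$$
The Lyapunov ratio of $U$ under $\tilde P$ is $O(\varepsilon/z)$, and $e^{-u}1(u\ge0)$ has total variation 2. The Berry–Esseen theorem therefore gives
$$
\tilde E[e^{-U};U\ge0]=\psi(\omega)+O(\varepsilon/z),\qquad\psi(w)=\int_0^\infty e^{-wu}\,d\Phi(u)=e^{w^2/2}\bar\Phi(w).
$$
Since $|\psi'(w)|\le w^{-2}$ and $\psi(z)\ge1/(Cz)$, the right side equals $\psi(z)(1+O(\varepsilon))$. Now apply (A.3). ∎

### A.3. Proof of Proposition 4.3

Let $Q=(Z-\tilde EZ)/z$. By (4.7) and (A.2),
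$$
\Delta\le s_0q_0^3z^2Q^2/b\le4KQ^2.
$$
Also, $|Z-b|\le\gamma z^2$ implies $|Q|\le2\gamma z$.

We tilt a second time. For $|r|\le\eta z$ let $P^r=P_{s_0,\,s_0q_0-r/z}$, so that $dP^r=e^{rQ}d\tilde P/\tilde Ee^{rQ}$. By Lemma A.1, the second derivative of $\log\tilde Ee^{rQ}$ is $\operatorname{Var}^rQ\le C\varepsilon$. Since $\tilde EQ=0$,
$$
\log\tilde Ee^{rQ}\le C\varepsilon r^2,\qquad E^rQ^2\le C\varepsilon(1+r^2).
$$
Lemmas A.1 and A.2 now give
$$
P^r(-4KQ^2\le U\le0)\le C\varepsilon(1+r^2)/z .
$$
For an integer $0\le j\le2\gamma z$, take $r=\pm10Kj$, so that $|r|\le\eta z$. Then
$$
\tilde E[e^{-U};\,-\Delta\le U<0,\ j\le\pm Q<j+1]\le\frac{C\varepsilon(1+j^2)}z\,e^{4K(j+1)^2-10Kj^2+C\varepsilon j^2}.
$$
The sum over $j$ and both signs is at most $C\varepsilon/z\le C\varepsilon\psi(z)$. Apply (A.3). ∎

### A.4. Proof of Proposition 4.4

By Proposition 4.2,
$$
\bar\Phi(z)\Psi\ge(Cz)^{-1}e^{-(1/2+C\varepsilon)z^2}.\tag{A.4}
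$$
If $\eta z^2<1$, then $z$ is bounded and $P(D^c)\le C\varepsilon$ by (4.2), so $D^c$ is negligible. Otherwise $D^c\subset\{\bar\Xi>\eta z^2\}$.

Put $\kappa=\eta\gamma/2$ and $\delta=\eta\kappa$. By (4.4) and (A.4), it suffices to treat the event
$$
\mathcal E=\mathcal A\cap\{|\hat Z-b|\le\delta z^2\}\cap\{\bar\Xi>\eta z^2\text{ or }\bar Z>\gamma z^2/2\}.
$$
We claim that $\mathcal H-\varphi(y)\ge10\delta z^2$ on $\mathcal E$.

If $y\le-\kappa z^2$, this follows from $\mathcal H\ge0$, $\varphi(y)\le y$ and $10\eta\le1$.

Suppose instead that $y>-\kappa z^2$. Since $g(\gamma z^2/2)\ge\gamma z^2/4$, either alternative in $\mathcal E$ gives $\bar\Xi\ge\gamma z^2/5$. Hence
$$
y^*:=\theta\bar\Xi-g(\bar Z)=y+10\eta\bar\Xi\ge\max(y,3\kappa z^2),
$$
and $\varphi(y^*)\ge\kappa z^2$. The sum $\bar Z$ includes every $\zeta_i$ with $\xi_i>1$, so Lemma 4.1(i) gives $\mathcal H\ge\theta\varphi(y^*)$. Therefore
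$$
\mathcal H-\varphi(y)\ge(\theta-1)\varphi(y^*)\ge10\delta z^2,
$$
which proves the claim.

On $\mathcal E$ we thus have $N\ge1$ and, by (4.6), $I\ge(1/2+6\delta)z^2$. By (4.5),
$$
P(\mathcal E)\le C\varepsilon z^2e^{-(1/2+4\delta)z^2}.
$$
Comparison with (A.4) finishes the proof. ∎

### A.5. Proof of Corollary 2.1

(i) Put $w_i=|\xi_i|+\zeta_i^{1/2}$, $d_i=Ef(w_i)$, $d=\sum d_i$ and $T=\sum Ew_i^3$. Then $d\le C\delta_x$ and $d\le T\le Cz^2$. By the Cauchy–Schwarz inequality, $T\le d+Cz\sqrt d$. Hence $T^2\le Cz^2d$.

Expand $e^{s\xi_i-t\zeta_i}$ on $\{m_i\le\eta\}$ with remainder $O(w_i^4)$. On $\{m_i>\eta\}$ we have $w_i>\eta$, and we use (B.1) below. This gives $M_i=1+a_i+O(d_i+\rho_i)$, where
$$
a_i=\tfrac12s^2E\xi_i^2-tE\zeta_i+\tfrac16s^3E\xi_i^3-stE\xi_i\zeta_i=O(d_i^{1/2}+d_i).
$$
Section B.3 shows that $M_i\ge1/C$. Hence $\log M_i=a_i+O(d_i+\rho_i)$. Indeed, if $d_i+\rho_i\le1$ this follows by expanding the logarithm, and otherwise every term is $O(d_i+\rho_i)$.

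Since $\sum(E\xi_i^3/6-E\xi_i\zeta_i)=\log\Psi_x^*$, the remainder in (A.1) equals
$$
\log\Psi_x^*+O\big(T|s-1|+T|q-1|+d+\rho_\theta\big).
$$
Take $q=1$ for a lower bound on the max–min and $s=1$ for an upper bound, and complete the square. This gives $|\log\Psi-\log\Psi_x^*|\le C(T^2/z^2+d+\rho_\theta)$, as required.

(ii) For $\theta=1.1$ and $z\le1.2x$, we have $\theta^3(1.2)^2/2<1$ and $\theta^2z<2x$. Lemma 4.1(ii) and (iii), with $v_0=c_0EY_i^2$, give
$$
h_i\le1+\min\Big\{\frac{X_i^2}{Y_i^2+c_0EY_i^2},\,2xX_i\Big\}\qquad\text{on }\{\xi_i>1\}.
$$
So the part of $\rho_i$ where $(1+x)X_i>1$ is at most $e\,r_{x,i}$. On the remaining part, $h_i\le3$ and $(1+x)X_i>5/6$. These parts contribute at most $C\delta_x$ in total. ∎

### A.6. Proofs of Corollaries 3.1–3.3

Write $h=x/\sqrt n$.

*Corollary 3.1.* Choose $\theta\in(1,2]$ with $\theta^3\le2\kappa$. For small $h$, Lemma 4.1(ii) and (iii) give
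$$
x^{-2}\rho_\theta\le Ch^{p-2}E\Big[X^p\exp\min\Big\{\frac{\kappa X^2}{Y^2+c_0},h_0X\Big\};\ hX>1\Big].
$$
Also $\ell\le Ch^{p-2}$ by (2.1). By dominated convergence, both $\ell$ and $x^{-2}\rho_\theta$ tend to zero with $h$, including when $p=2$. Apply Theorem 2.1. ∎

*Corollary 3.2.* The function $r^{-\beta}\{1-(1-r)_+^2\}/2$ is maximal at $r_0=(2-2\beta)/(2-\beta)$. Therefore
$$
G(u/\sqrt n,0)\le(x/x_n^*)^{2-\beta}u^\beta\qquad(u>0),
$$
with equality at $u_0=r_0x\sqrt n$.

For $a<1$, choose $\theta\in(1,2]$ with $\lambda:=\theta^{1+\beta}a^{2-\beta}<1$. Lemma 4.1(ii) gives $x^{-2}\rho_\theta\le hE[X_+^3e^{\lambda X_+^\beta}]$. Thus $\varepsilon=O(h)$, and Theorem 2.1 applies.

For $a>1$ and $x=ax_n^*$, we have $H(X/\sqrt n,Y^2/n)\ge a^{2-\beta}u_0^\beta-o(1)$ on $\{X>u_0,\ |Y|\le2\}$. This event has probability $e^{-(1+o(1))u_0^\beta}$. Choose $\theta<1$ with $\theta^3a^{2-\beta}>1$. By Lemma 4.1(iv), condition (b) of Theorem 2.3 fails. ∎

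*Corollary 3.3.* For large $n$, Theorem 2.2 applies with $K=1$ and $\ell=O(h)$. Put $z^*=x\sqrt{1+\bar V^2}-\bar S$. On $\{N\le x^2\}$, (4.8) gives
$$
\sigma^2=1+O(h),\qquad\mu=\bar S+O(hx),\qquad\nu^2=1+\bar V^2+O(h).
$$
Hence $z'=z^*+O(h(x+|z^*|))$.

The logarithmic derivative of $\bar\Phi$ at $u$ is $O(1+u)$ for $u\ge0$ and $O(e^{-u^2/2})$ for $u\le0$. So on $\{N\le x^2,\ z'\le2x\}$,
$$
\bar\Phi(z')\Psi'=\bar\Phi(z^*)(1+O(hx^2)).
$$
Outside this event, either $N>x^2$, or else $N\ge1$ and $z^*\ge1.9x$. As in Section 4.2, these cases contribute $O(he^{-x^2})$ to $E\bar\Phi(z^*)$, while $\{N=0\}$ contributes at least $e^{-x^2}/C$. ∎

## Appendix B. Proofs of Lemmas

### B.1. Proof of Lemma 4.1

(i) Let $a=\sum a_j$ and $v=\sum v_j$. We may assume $G(a,v)>0$. Let $qu+d$ be the tangent to $g$ at $u=bv$. Then $d\ge0$, and $g(u)\le qu+d$ for all $u\ge0$.

Put $u_j=(za_j-qbv_j)_+$ and $u_*=\sum u_j$. By (4.1), $0<G(a,v)\le\varphi(u_*-d)$, so $u_*>0$. If $u_j>0$, take $k=u_*/u_j\ge1$. Then
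$$
G(ka_j,kv_j)\ge\varphi(ku_j-d)=\varphi(u_*-d)\ge G(a,v).
$$
Hence $H(a_j,v_j)\ge(u_j/u_*)G(a,v)$. Summing over $j$ proves (i).

(ii) By concavity, $G(ka,kv)\le\varphi(kza)\le k\varphi(za)$.

(iii) Let $r=\min(1,x/z)$ and $u=(x\sqrt{1+v}+c-a)_+$. We have $x\sqrt{1+v}+c\ge z\sqrt{1+r^2v}$. This is immediate for $c\le0$, and it is the triangle inequality in the plane for $c>0$. By the Cauchy–Schwarz inequality,
$$
z\sqrt{1+r^2v}\le u+a\le\sqrt{1+r^2v}\,\sqrt{u^2+a^2/(r^2v)}.
$$
Thus $G(a,v)\le a^2/(2r^2v)$. This bound is homogeneous of degree one, so it also holds for $H$. Finally, $\varphi_+$ is 1-Lipschitz, and so is $g$ on $[0,\infty)$. Hence $H(a,v)\le H(a,v+v_0)+bv_0$.

(iv) As a function of $t$, $G_t(a,v)$ equals $t^2/2$ for $t\sqrt{1+v}\le a$. Beyond that point it equals $ta\sqrt{1+v}-t^2v/2-a^2/2$. It increases up to $t_*=a\sqrt{1+v}/v$, where it equals $a^2/(2v)$, and then decreases. (If $v=0$, put $t_*=\infty$.)

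If $t_*\le x$, choose $k\ge1$ with $a\sqrt{1+kv}=xv$. Then $G_x(ka,kv)/k=a^2/(2v)$, which equals $H_x(a,v)$ by (iii).

If $t_*>x$, then $G_x(ka,kv)/k$ is continuous in $k$ and equals either $x^2/(2k)$ or $xa\sqrt{1+kv}-x^2v/2-ka^2/2$. Both expressions decrease for $k\ge1$, so $H_x=G_x$.

This proves (2.2) and $H_x=\max_{t\le x}G_t$. The last assertion follows from $G_{\theta t}(\theta a,v)=\theta^2G_t(a,v)$. ∎

### B.2. Proof of Lemma 4.2

Let $T$ be $\hat Z-b$ or $N$. Up to a constant, $T$ is a sum of independent variables with values in $[0,1]$. By (4.2), both $|ET|$ and $v=\operatorname{Var}T$ are at most $C\ell z^2$. For $r=6/\delta$,
$$
E\cosh(r(T-ET))-1\le\exp(ve^r)-1\le C\ell z^2e^{z^2}.
$$
If $|T|>\delta z^2$, then $r|T-ET|\ge3z^2$. Markov's inequality gives (4.4).

Next let $\hat\xi_i=\xi_i1(\xi_i\le1)$ and $0\le s\le2$. We have $E\hat\xi_i\le0$, and $e^u\le1+u+u^2/2+Cu_+^3$ for $u\le2$. By (4.2),
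$$
Ee^{s\hat\xi_i+h_i}\le1+\tfrac12s^2E\xi_i^2+Ce_i,\qquad E[e^{s\hat\xi_i+h_i};\ m_i>1]\le Ce_i .
$$
Hence $E\exp(s\hat\Xi-s^2z^2/2+\mathcal H)\le e^{C\varepsilon z^2}$. The same expectation restricted to $\{N\ge1\}$ is at most $C\varepsilon z^2e^{C\varepsilon z^2}$.

Restrict $s$ in the definition of $I$ to a grid of mesh at most $\delta$ that contains 0 and 2. This lowers $I$ by at most $\delta^2z^2/2$. Markov's inequality at each grid point gives (4.5).

Finally, $\delta z^2\le b/2$ and $g'\le2$ on $[-b/2,\infty)$. So on $\mathcal A\cap\{|\hat Z-b|\le\delta z^2\}$,
$$
\hat\Xi\ge z^2+g(\bar Z)-\bar\Xi-2\delta z^2\ge z^2-y-2\delta z^2 .
$$
Take $s=(1-y/z^2)_+\in[0,2]$. Then $s(z^2-y)-s^2z^2/2=z^2/2-\varphi(y)$, and (4.6) follows. ∎

### B.3. Proof of Lemma A.1

We first show that
$$
(1+m_i^3)e^{s\xi_i-t\zeta_i}\le Ce^{h_i}\qquad\text{on }D_i.\tag{B.1}
$$
For $\xi_i\le1$ the left side is bounded, since $s,t\ge0.7$. For $1<\xi_i\le\eta z^2$, it is at most $C\exp\{(1+2\eta)\xi_i-(1-4\eta)\zeta_i\}$. Now $1+2\eta\le\theta(1-4\eta)$, $\theta\xi_i\le2\eta z^2$ and $g(\zeta_i)\le\zeta_i$. So the exponent is at most
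$$
(1-4\eta)(\theta\xi_i-\zeta_i)_+\le\varphi\big((\theta\xi_i-\zeta_i)_+\big)\le H(\theta X_i,Y_i^2).
$$
This proves (B.1).

Write $\langle W\rangle=E[We^{s\xi_i-t\zeta_i};D_i]$. Use Taylor's formula on $\{m_i\le\eta\}$, which is contained in $D_i$, and use (B.1) elsewhere. With (4.2), we obtain
$$
M_i=1+\tfrac12s^2E\xi_i^2-tE\zeta_i+O(e_i),\qquad\langle m_i^3+\zeta_im_i\rangle=O(e_i),
$$
$$
\langle\xi_i\rangle=sE\xi_i^2+O(e_i),\qquad\langle\zeta_i\rangle=E\zeta_i+O(e_i),\qquad\langle\xi_i^2\rangle=E\xi_i^2+O(e_i).
$$
Next,
$$
\eta P(D_i^c)\le E[\xi_i;D_i^c]\le E[\xi_i^2;m_i>\eta]/(\eta z^2)\le C\ell,
$$
and $E\zeta_i\le K/2$. Jensen's inequality, applied conditionally on $D_i$, gives $M_i\ge1/C$.

If $e_i\le1$, then by (4.3) the quantities $E\xi_i^2$, $E\zeta_i$ and $M_i-1$ are $O(e_i^{1/2})$. Products of two of them are therefore $O(e_i)$. Taking the logarithm of $M_i$, and dividing the other expansions by $M_i$, gives
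$$
\log M_i=\tfrac12s^2E\xi_i^2-tE\zeta_i+O(e_i),\qquad E_{s,t}(m_i^3+\zeta_i^2)=O(e_i),
$$
$$
|E_{s,t}\xi_i-sE\xi_i^2|+|E_{s,t}\zeta_i-E\zeta_i|+|\operatorname{Var}_{s,t}(\xi_i-q\zeta_i)-E\xi_i^2|=O(e_i).
$$
If $e_i>1$, the same relations hold because each term in them is $O(e_i)$. Summing over $i$ proves the lemma. ∎

### B.4. Proof of Lemma A.2

We use the following consequence of Theorem 4.1 of Shao and Zhou (2016). Let $W=\sum W_i$ be a sum of independent centered variables with $EW^2=1$. Let $\Delta_1,\Delta_2$ be functions of $W_1,\dots,W_n$. Suppose that $W_i$ is independent of $(\Delta_1^{(i)},\Delta_2^{(i)},W-W_i)$ for each $i$. Then
$$
P(\Delta_1\le W\le\Delta_2)\le17\sum_iE|W_i|^3+5E|\Delta_2-\Delta_1|+2\sum_i\sum_{j=1}^2E|W_i(\Delta_j-\Delta_j^{(i)})|.
$$

Suppose first that each $Q_i$ is a function of $U_i$. Take $W_i=U_i/\omega$, $\Delta_2=\Delta_2^{(i)}=a/\omega$ and $\Delta_1=(a-BQ^2)/\omega$. Form $\Delta_1^{(i)}$ by replacing $Q$ with $Q-Q_i$. We have $|Q^2-(Q-Q_i)^2|\le Q_i^2+2|Q_i||Q-Q_i|$, and
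$$
\sum E|U_iQ_i|\,E|Q-Q_i|\le\omega\Big(\sum EQ_i^2\Big)^{1/2}(EQ^2)^{1/2}\le\omega EQ^2.
$$
This gives the stated bound.

In general, approximate each pair in $L^3$ by a centered, finitely valued function of it. Then add to its first coordinate a small multiple of the second, chosen so that the first coordinate determines the pair. Apply the case just proved with the interval enlarged by $\tau$ on each side, which adds $10\tau/\omega$ to the bound. Pass to the limit in the approximation, and then let $\tau\downarrow0$. ∎
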